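\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\PBIC}{PBIC}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newenvironment{restate}[1]{\par\medskip\noindent\textbf{#1 }\itshape}{\par}

\title{A Short Proof Of The Consistency Of Greedy Network Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of causal effects under interference usually take the network linking the units as given. When it is unknown, Bhattacharya, Malinsky, and Shpitser \cite{bms} propose to learn it by greedily deleting edges from a chain graph, guided by a penalized pseudolikelihood. Their main theorem states that this search is consistent in exponential families. In this paper we give a short, self-contained proof. An elementary inequality for $e^s$ places each conditional log-likelihood ratio below one parabola on the whole parameter space, and this single bound controls both superfluous and missing edges. The argument uses no asymptotic theory of estimators and no comparison with the full likelihood. Its only limit theorem is the weak law of large numbers for a bounded random matrix.
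\end{abstract}

\section{INTRODUCTION}

When study subjects interact, treating one of them may change the outcomes of others. Chain graphs \cite{lauritzen} can describe such dependence, but the ties between subjects are often unrecorded. Bhattacharya, Malinsky, and Shpitser \cite{bms} learn the ties with \textsc{Greedy Network Search}, a backward search whose score, the PBIC, is the Bayesian Information Criterion (BIC) with the pseudolikelihood \cite{besag} in place of the likelihood. Theorem 1 of their paper asserts that the search recovers the true ties with probability tending to one.

The argument in \cite{bms} first treats the full likelihood, following Haughton \cite{haughton} and using the efficiency of the maximum likelihood estimator. It then passes to the pseudolikelihood by an inequality from \cite{mozeika}, and finishes with a lemma on Markov equivalence classes. As quoted there, the inequality bounds the pseudolikelihood only from below. Rejecting a competing graph calls for a bound from above, so this step needs further justification.

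There is a substantial literature on related scores. Consistency of penalized pseudolikelihood is known for lattice fields \cite{ji,csiszar} and Ising models \cite{barber}, and the BIC for conditional exponential families is reduced to Haughton's theorem in \cite{chen}. Closest in scope are the results for composite likelihoods \cite{gao,ng} and for general information criteria \cite{sin,nguyen}. These rest on the asymptotic behavior of fitted parameters or optimal values, under conditions such as a nonsingular Hessian or quadratic growth at a unique optimum. The shortest route we know from existing tools is the convexity method of Hjort and Pollard \cite{hjort}. It requires a local quadratic expansion with a controlled remainder, a lemma turning pointwise convergence into uniform convergence, and a lemma locating the maximizer.

Our contribution is to replace these steps with one explicit inequality, which holds for each observation and for all parameter values at once. Faithfulness then enters through the fact that an affine subspace is closed. Several ingredients are borrowed. Splitting a concave criterion into a centered linear term and a remainder is the starting point of \cite{hjort}, and quadratic bounds on log-partition functions appear, under conditions on higher derivatives or moments, in \cite{bach,kakade}. The comparison of orders $1$, $\ln n$, and $n$ is classical \cite{haughton}. The final induction along the search path is that of \cite{bms}, modeled on \cite{chickering}.

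\section{MOTIVATING EXAMPLE AND BACKGROUND ASSUMPTIONS}

Consider a vaccine study in $n$ independent households. Each member $j$ has covariates $\mathbf{L}_j$, a treatment $A_j$, and a binary outcome $Y_j$. Suppose the tie $A_2\to Y_1$ enters a logistic model for $Y_1$ with coefficient $\beta$, whose true value is $\beta_0$. Deleting the tie saves $\ln n$ in penalty. The search decides correctly if the fit lost by the deletion stays bounded when $\beta_0=0$ and grows like $n$ otherwise.

Both facts follow if the log-likelihood ratio against the truth lies everywhere below $B_n-cn(\beta-\beta_0)^2$, with $B_n$ bounded in probability. No model then gains more than $B_n$ over the truth, and a model that forces $\beta=0$ loses at least $cn\beta_0^2-B_n$. We prove such a bound for every conditional exponential family.

We work in the setting of \cite{bms}. The data are $n$ independent, identically distributed blocks with a fixed number of units. Their distribution is Markov and faithful to a chain graph whose within-unit edges are known, and its Markov factors lie in exponential families with compact parameter spaces. We now make these assumptions precise, including the regularity conditions that \cite{bms} leaves informal.

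\section{PRELIMINARIES}

\subsection{Tiers and Candidate Graphs}

The variables of a block form three tiers: covariates $\mathbf{L}$, treatments $\mathbf{A}$, and outcomes $\mathbf{Y}$. A \emph{tie} is an edge between variables of different units. By \emph{tier symmetry}, ties within a tier are undirected. By \emph{causal ordering}, edges between tiers point to the later tier. Each pair of variables can therefore be tied in at most one way.

The search treats one tier at a time. Fix a tier $\bV$, let $\bW$ be the union of the earlier tiers, and put $\bX=\bV\cup\bW$. A \emph{candidate} $\G$ is a conditional Markov random field on $\bV$ given $\bW$, consisting of the known within-unit edges and any set of ties $V-V'$ and $W\to V$. We order candidates by inclusion and write $\G_0$ for the one with the true ties. The boundary $\bd_\G(V)$ consists of the parents and neighbors of $V$.

\subsection{Exponential Family Models}
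\label{sec:models}

Let $\bX$ have a positive density $p_0$ with respect to a product of $\sigma$-finite measures. All expectations are under $p_0$, and $|\cdot|$ is the Euclidean norm. We assume that $p_0(\bV\mid\bW)$ is the member with $\theta=\theta_0$ of a family
\[
p_\theta(\bV\mid\bW)=h(\bX)\exp\{\theta^\top T(\bX)-\psi(\theta,\bW)\},\qquad\theta\in\Theta,
\]
where $\Theta\subset\mathbb{R}^d$ is compact and $\E|T|^2<\infty$. Positivity is also assumed in \cite{bms}, and the second moment is what that paper needs to apply the central limit theorem to $T$. It is automatic for finite state spaces, and for a joint exponential family whose normalizing function is finite near $\theta_0$. The Supplement shows that the theorem is false with no moment condition at all.

Each candidate $\G$ has a nonempty parameter set $\Theta_\G\subseteq\Theta$, whose densities factorize according to $\G$, and a model dimension $k_\G$. Adding a tie enlarges $\Theta_\G$ and strictly increases $k_\G$. The Markov assumption says that $\theta_0\in\Theta_{\G_0}$. The sets $\Theta_\G$ may have any shape, so curved families are included, and $\theta$ need not be identifiable.

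\subsection{Markov Properties and Faithfulness}

We use two graphical facts. Let $V\in\bV$ and $U\in\bX\setminus\{V\}$.
\begin{itemize}
\item[(M)] If $U\notin\bd_\G(V)$ and $\theta\in\Theta_\G$, then $p_\theta(V\mid\bX\setminus\{V\})$ does not depend on $U$.
\item[(F)] If $U\in\bd_{\G_0}(V)$, then $U$ and $V$ are dependent given $\bX\setminus\{U,V\}$ under $p_0$.
\end{itemize}
Fact (M) holds because factors not involving $V$ cancel on conditioning, and the rest involve only $V$ and its boundary. Fact (F) follows from faithfulness, since no set separates adjacent vertices of a chain graph.

\section{MODEL SELECTION BY A QUADRATIC BOUND}

\subsection{The Score and the Search}

Write $\bZ_V=\bX\setminus\{V\}$, and let $i$ index the blocks. The pseudolikelihood and the score are
\[
\mathcal{PL}(\theta)=\prod_{i=1}^n\prod_{V\in\bV}p_\theta(V_i\mid\bZ_{V,i}),
\qquad
\PBIC(\G)=2\sup_{\theta\in\Theta_\G}\ln\mathcal{PL}(\theta)-k_\G\ln n.
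\]
Other ways of fitting $\theta$ are treated in the Supplement. Algorithm \ref{alg:gns} is the search of \cite{bms}.

\begin{algorithm}[h]
\caption{\textsc{Greedy Network Search} \cite{bms}}\label{alg:gns}
\begin{algorithmic}[1]
\State $\G\gets$ the candidate with all possible ties
\While{deleting some tie from $\G$ strictly raises the PBIC}
\State delete a tie that raises it most
\EndWhile
\State \textbf{return} the ties of $\G$
\end{algorithmic}
\end{algorithm}

\subsection{The Contribution of One Vertex}

Fix $V\in\bV$, write $\bZ=\bZ_V$, and center the sufficient statistic:
\[
S=T-\E[T\mid\bZ].
\]
Let $H$ be the column space of $\E[SS^\top]$. Then $S\in H$ almost surely, and $P(u^\top S\neq0)>0$ for every nonzero $u\in H$. Let $u_V(\theta)$ be the orthogonal projection of $\theta-\theta_0$ onto $H$.

With $u=u_V(\theta)$, the ratio $p_\theta(V\mid\bZ)/p_0(V\mid\bZ)$ is $e^{u^\top S}$ times a function of $\bZ$. Its conditional mean given $\bZ$ is one, so
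\begin{equation}
\ln\frac{p_\theta(V\mid\bZ)}{p_0(V\mid\bZ)}=u^\top S-\ln\E[e^{u^\top S}\mid\bZ].
\label{eq:ratio}
\end{equation}
We compute conditional expectations as integrals against $p_0(V\mid\bZ)$. Outside one null set, \eqref{eq:ratio} then holds for all $\theta$, with both sides read as $-\infty$ if the integral diverges.

For $u\in H$, let $\Lambda_V(u)$ be the sum of the right side of \eqref{eq:ratio} over the $n$ blocks. Our first lemma places $\Lambda_V$ below a parabola. The second shows that a graph missing a true tie stays away from the apex. Proofs are given in the last section of the Supplement.

\begin{lemma}\label{lem:parabola}
For each $V\in\bV$ and $\rho>0$ there are a constant $c>0$ and random variables $B_n=O_p(1)$ such that, with probability tending to one, $\Lambda_V(u)\le B_n-cn|u|^2$ for all $u\in H$ with $|u|\le\rho$.
\end{lemma}

\begin{lemma}\label{lem:gap}
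If $\G\not\supseteq\G_0$, then $\inf_{\theta\in\Theta_\G}|u_V(\theta)|>0$ for some $V\in\bV$.
\end{lemma}

\subsection{Consistency of the Search}

\begin{theorem}[Theorem 1 of \cite{bms}]\label{thm:main}
Let the generating distribution be Markov and faithful to a chain graph with tier symmetry and causal ordering, and lie in an exponential family with compact $\Theta$ as in Section \ref{sec:models}. Then \textsc{Greedy Network Search} returns exactly the true ties with probability tending to one.
\end{theorem}

The other procedures of \cite{bms} are covered as well. \textsc{Heterogenous} runs Algorithm \ref{alg:gns} on each tier. The \textsc{Homogenous} procedures suppose that all adjacent pairs of units share one set of tie types. They score a chain graph by the sum of its three tier scores, and greedily delete whole pairs of units, whole tie types, or first one and then the other.

\begin{corollary}\label{cor:all}
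If the assumptions of Theorem \ref{thm:main} hold in each tier, \textsc{Heterogenous} is consistent. If the true ties are also homogeneous, the \textsc{Homogenous} procedures are consistent.
\end{corollary}

\section{CONCLUSION}

We have derived the consistency of \textsc{Greedy Network Search} from a quadratic bound on each conditional log-likelihood ratio and a linear-algebraic use of faithfulness. The proof shows that the order of deletions is immaterial, and that $\ln n$ may be replaced by any penalty that diverges and is $o(n)$. Like the original theorem, it concerns independent blocks of fixed size. It does not address growing blocks or a single connected network.

{\small
\begin{thebibliography}{99}
\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414, 2010.
\bibitem{barber} R.~F. Barber and M.~Drton. High-dimensional Ising model selection with Bayesian information criteria. \emph{Electronic Journal of Statistics}, 9:567--607, 2015.
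\bibitem{besag} J.~Besag. Statistical analysis of non-lattice data. \emph{The Statistician}, 24:179--195, 1975.
\bibitem{bms} R.~Bhattacharya, D.~Malinsky, and I.~Shpitser. Causal inference under interference and network uncertainty. In \emph{Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence} (2019), PMLR 115:1028--1038. arXiv:1907.00221.
\bibitem{chen} J.~M. Chen and I.~Shpitser. Score-based methods for selecting direct causes in reweighted distributions. arXiv:2610.09100, 2026.
\bibitem{chickering} D.~M. Chickering. Optimal structure identification with greedy search. \emph{Journal of Machine Learning Research}, 3:507--554, 2002.
\bibitem{csiszar} I.~Csisz\'ar and Zs.~Talata. Consistent estimation of the basic neighborhood of Markov random fields. \emph{Annals of Statistics}, 34:123--145, 2006.
\bibitem{gao} X.~Gao and P.~X.-K. Song. Composite likelihood Bayesian information criteria for model selection in high-dimensional data. \emph{Journal of the American Statistical Association}, 105:1531--1540, 2010.
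\bibitem{haughton} D.~M.~A. Haughton. On the choice of a model to fit data from an exponential family. \emph{Annals of Statistics}, 16:342--355, 1988.
\bibitem{hjort} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.
\bibitem{ji} C.~Ji and L.~Seymour. A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood. \emph{Annals of Applied Probability}, 6:423--443, 1996.
\bibitem{kakade} S.~M. Kakade, O.~Shamir, K.~Sridharan, and A.~Tewari. Learning exponential families in high-dimensions: strong convexity and sparsity. In \emph{AISTATS}, 2010. arXiv:0911.0054.
\bibitem{lauritzen} S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.
\bibitem{mozeika} A.~Mozeika, O.~Dikmen, and J.~Piili. Consistent inference of a general model using the pseudolikelihood method. \emph{Physical Review E}, 90:010101, 2014.
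\bibitem{ng} C.~T. Ng and H.~Joe. Model comparison with composite likelihood information criteria. \emph{Bernoulli}, 20:1738--1764, 2014.
\bibitem{nguyen} H.~D. Nguyen. PanIC: consistent information criteria for general model selection problems. arXiv:2303.03649, 2023.
\bibitem{sin} C.-Y. Sin and H.~White. Information criteria for selecting possibly misspecified parametric models. \emph{Journal of Econometrics}, 71:207--225, 1996.
\end{thebibliography}}

\clearpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

The first two sections concern the scope of the theorem, and the proofs in the third do not depend on them. Throughout we write
\begin{equation}
\ell(\G)=\sup_{\theta\in\Theta_\G}\sum_{V\in\bV}\Lambda_V(u_V(\theta)),
\quad\text{so that}\quad
\PBIC(\G)=2\ln\mathcal{PL}(\theta_0)+2\ell(\G)-k_\G\ln n.
\label{eq:ell}
\end{equation}

\section*{VARIANTS OF THE SCORE}

\paragraph{Separate regressions.} Fitting each vertex separately moves the supremum in \eqref{eq:ell} inside the sum. Both lemmas concern one vertex at a time, so the proof of Theorem \ref{thm:main} is unchanged.

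\paragraph{Unconstrained fitting.} Compactness of $\Theta$ can be dropped. Take $\rho=1$ in Lemma \ref{lem:parabola}. The function $\Lambda_V$ is concave by H\"older's inequality, and $\Lambda_V(0)=0$. Once $B_n\le cn$, every $u\in H$ with $|u|>1$ thus satisfies $\Lambda_V(u)\le|u|\Lambda_V(u/|u|)\le B_n-cn$. The lemma therefore holds on all of $H$ with $\min(|u|^2,1)$ in place of $|u|^2$, which suffices for the theorem.

\paragraph{Maximum likelihood.} The proof in \cite{bms} can also be read as evaluating $\mathcal{PL}$ at a maximum likelihood estimate $\hat\theta\in\Theta_\G$. The theorem holds for this score when $\E e^{\delta|T|}<\infty$ for some $\delta>0$. For the unconditional family used in that proof, this is the usual condition that the normalizing function, which is expanded there about $\theta_0$, be finite near $\theta_0$.

Our upper bounds hold for every $\theta\in\Theta_\G$, so we need only show $\Lambda_V(\hat u)\ge-O_p(1)$ when $\G\supseteq\G_0$, where $\hat u=u_V(\hat\theta)$. Neither \eqref{eq:ratio} nor Lemma \ref{lem:parabola} uses that $V$ is a single vertex. Apply them to $(\bV,\bW)$ in place of $(V,\bZ)$, and mark the resulting objects with a star. The log-likelihood ratio at $\hat\theta$ is nonnegative, so $|u^*(\hat\theta)|=O_p(n^{-1/2})$. Since $S=S^*-\E[S^*\mid\bZ]$, we have $H\subseteq H^*$, and hence $|\hat u|\le|u^*(\hat\theta)|$. For $|u|\le\delta/4$, the inequalities $\ln y\le y-1$ and $e^s\le1+s+s^2e^{|s|}$ give
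\[
\ln\E[e^{u^\top S}\mid\bZ]\le|u|^2\,\E\big[|S|^2e^{\delta|S|/4}\mid\bZ\big].
\]
The last factor has finite mean, because $\E e^{\delta|S|/2}\le\E e^{\delta|T|}$ by the Cauchy--Schwarz and Jensen inequalities. Thus $\Lambda_V(\hat u)\ge-|\hat u|\,O_p(\sqrt n)-|\hat u|^2O_p(n)=-O_p(1)$.

\section*{THE NEED FOR A MOMENT CONDITION}

Take two independent units in which $L_j$, $A_j-L_j$, and $Y_j-2L_j-A_j$ are independent standard normal variables. Within a unit, no covariance or partial covariance vanishes, so the distribution is faithful to the graph without ties. Put $\varepsilon=Y_1-2L_1-A_1$ and $\eta=\exp\{1/\Phi(L_2)\}$, where $\Phi$ is the standard normal distribution function. In the outcome tier, let $h$ be the true conditional density, so that $\theta_0=0$. Give the tie $L_2\to Y_1$ the statistics $(\eta\varepsilon,-\eta\varepsilon^2/2)$ with coefficients $(\alpha,\beta)\in[-1,1]\times[0,1]$. Give each other tie a bounded interaction statistic with coefficient in $[-1,1]$. Every assumption holds except $\E|T|^2<\infty$.

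With the other coefficients set to zero, a block contributes
\[
\alpha\eta\varepsilon-\frac{\beta\eta\varepsilon^2}{2}-\frac{\alpha^2\eta^2}{2(1+\beta\eta)}+\frac12\ln(1+\beta\eta)
\]
to the log-pseudolikelihood ratio. Let $\eta'>\eta''$ be the two largest observed values of $\eta$, and let $\varepsilon'$ be the residual in the block of $\eta'$. Choose $\beta=1/(n^2\eta'')$ and $\alpha=\beta\varepsilon'$, which are admissible with probability tending to one. That block contributes at least $\frac12\ln(\eta'/\eta'')-\ln n$. The others have $\beta\eta\le n^{-2}$ and together contribute $o_p(1)$.

Since $\Phi(L_2)$ is uniform, $n^{-1}\ln(\eta'/\eta'')$ converges in law to $1/E_1-1/(E_1+E_2)>0$, with $E_1,E_2$ independent standard exponential variables. Hence $\ell(\G)/\ln n\to\infty$ in probability for each candidate containing $L_2\to Y_1$. The remaining candidates involve only bounded statistics, so they have $\ell(\G)=O_p(1)$ by Lemma \ref{lem:parabola}. With probability tending to one, the search keeps the false tie.

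\section*{PROOFS}

\begin{restate}{Lemma \ref{lem:parabola}}
For each $V\in\bV$ and $\rho>0$ there are a constant $c>0$ and random variables $B_n=O_p(1)$ such that, with probability tending to one, $\Lambda_V(u)\le B_n-cn|u|^2$ for all $u\in H$ with $|u|\le\rho$.
\end{restate}

\begin{proof}
Let $Q=\E[e^{-\rho|S|}SS^\top\mid\bZ]$, a bounded random matrix, and let $|u|\le\rho$. By Taylor's theorem, $e^s\ge1+s+\frac12s^2e^{-|s|}$ for all real $s$. Taking $s=u^\top S$ and using $\E[S\mid\bZ]=0$ gives
\[
\ln\E[e^{u^\top S}\mid\bZ]\ \ge\ \ln\big(1+\tfrac12u^\top Qu\big)\ \ge\ \tfrac14u^\top Qu.
\]
The second step holds because $0\le u^\top Qu\le\sup_{t\ge0}t^2e^{-t}<1$ and $\ln(1+y)\ge y/2$ on $[0,1]$.

The matrix $\E Q=\E[e^{-\rho|S|}SS^\top]$ is positive definite on $H$, and $n^{-1}\sum_iQ_i\to\E Q$ in probability. So for some $c>0$, with probability tending to one, $\frac14\sum_iu^\top Q_iu\ge2cn|u|^2$ for all $u\in H$. On this event, writing $\xi=\sum_iS_i$,
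\[
\Lambda_V(u)\ \le\ u^\top\xi-2cn|u|^2\ \le\ \frac{|\xi|^2}{4cn}-cn|u|^2.
\]
Take $B_n=|\xi|^2/(4cn)$. The $S_i$ are independent and centered, so $\E B_n=\E|S|^2/(4c)<\infty$ for every $n$. Markov's inequality gives $B_n=O_p(1)$.
\end{proof}

\begin{restate}{Lemma \ref{lem:gap}}
If $\G\not\supseteq\G_0$, then $\inf_{\theta\in\Theta_\G}|u_V(\theta)|>0$ for some $V\in\bV$.
\end{restate}

\begin{proof}
A missing tie gives $V\in\bV$ and $U\in\bd_{\G_0}(V)\setminus\bd_\G(V)$. Write $\bZ=(U,\bR)$. Let $K$ be the set of $u\in H$ for which
\[
\ln p_0(V\mid\bZ)+u^\top S=f(V,\bR)+g(U,\bR)\quad\text{almost everywhere}
\]
for some real measurable $f$ and $g$. Such sums form a vector space, so $K$ is an affine subspace of $H$, and is therefore closed. By \eqref{eq:ratio} and (M), $K$ contains $u=u_V(\theta)$ for every $\theta\in\Theta_\G$: take $f=\ln p_\theta(V\mid\bZ)$ and $g=\ln\E[e^{u^\top S}\mid\bZ]$. If $K$ contained $0$, then $p_0(V\mid U,\bR)=e^{f(V,\bR)}e^{g(U,\bR)}$ would give $V\ci U\mid\bR$, contrary to (F). So $K$ is at positive distance from $0$.
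\end{proof}

\begin{restate}{Theorem \ref{thm:main}}
Under the stated assumptions, \textsc{Greedy Network Search} returns exactly the true ties with probability tending to one.
\end{restate}

\begin{proof}
Apply Lemma \ref{lem:parabola} with $\rho$ larger than the diameter of $\Theta$, and sum over $V\in\bV$. If $\G\supseteq\G_0$, then $\theta_0\in\Theta_\G$, so $0\le\ell(\G)\le O_p(1)$. Otherwise Lemma \ref{lem:gap} gives $\ell(\G)\le O_p(1)-c'n$ for some $c'>0$. By \eqref{eq:ell}, whenever $\G\supseteq\G_0$ and $\G'\subsetneq\G$,
\begin{equation}
\PBIC(\G')-\PBIC(\G)\ 
\begin{cases}
=(k_\G-k_{\G'})\ln n+O_p(1)&\text{if }\G'\supseteq\G_0,\\
\le-2c'n+O_p(\ln n)&\text{otherwise.}
\end{cases}
\label{eq:compare}
\end{equation}
We have $k_\G>k_{\G'}$, and there are finitely many such pairs. So, with probability tending to one, all of them satisfy
\begin{equation}
\PBIC(\G')>\PBIC(\G)\iff\G'\supseteq\G_0.
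\label{eq:rule}
\end{equation}
The search starts at a graph containing $\G_0$. By \eqref{eq:rule} and induction, it never deletes a true tie, and it cannot stop while a false tie remains. It therefore ends at $\G_0$.
\end{proof}

\begin{restate}{Corollary \ref{cor:all}}
If the assumptions of Theorem \ref{thm:main} hold in each tier, \textsc{Heterogenous} is consistent. If the true ties are also homogeneous, the \textsc{Homogenous} procedures are consistent.
\end{restate}

\begin{proof}
The first claim is the theorem applied three times. For the second, summing \eqref{eq:compare} over the tiers in which two graphs differ gives \eqref{eq:rule} for whole chain graphs. The true ties form a product $\mathcal{N}\times\mathcal{E}$ of unit pairs and tie types, and each search starts from a product containing it. By \eqref{eq:rule}, the search over pairs deletes exactly the pairs with no true tie, and the search over types deletes exactly the types with no true tie. Running one search when the other factor is known, or running both in turn, leaves $\mathcal{N}\times\mathcal{E}$.
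\end{proof}

\end{document}
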